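\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{A short convergence proof for a linesearch projection algorithm\\ for equilibrium problems without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the strong convergence theorem of Deng, Hu and Fang for nonmonotone equilibrium problems in Hilbert spaces. The iterates are the projections of one point onto a decreasing sequence of convex sets, so they form a Cauchy sequence. One inequality, taken at the last point rejected by the linesearch, shows that the limit is a solution. The proof needs no case distinction on the stepsizes, no continuity theorem for subdifferentials and no passage from weak to strong convergence. For variational inequalities it requires only norm continuity of the operator. An example shows why the hypotheses must be read so as to control the subgradients.
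\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Hilbert space $\HH$, and let $f$ be a real bifunction with $f(x,x)=0$ for $x\in C$. We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. The equilibrium problem $EP(f,C)$ \cite{BO} and its Minty counterpart ask, respectively, for a point of
\[
S_E=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad
S_M=\{x\in C: f(y,x)\le0\ \ \forall y\in C\}.
\]
The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality $VI(F,C)$.

Several projection methods replace monotonicity by the assumption $S_M\ne\emptyset$. For variational inequalities, see Ye and He \cite{YH} and Burachik and D\'{\i}az Mill\'an \cite{BD}. For equilibrium problems, see Strodiot, Vuong and Nguyen \cite{SVN} and Dinh and Kim \cite{DK}. More recently, Dinh, Thanh, Tuyen and Chen \cite{DTTC} obtained strong convergence without joint weak continuity for different iterations, which project onto the intersection of $C$ with one selected half-space.

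Deng, Hu and Fang \cite{DHF} combined the projection step of \cite{BD} with the linesearch of Quoc, Muu and Nguyen \cite{QMN}. Their main result \cite[Theorem 2]{DHF} is that the resulting sequence converges strongly to a point of $S_E$. Theirs is the only proof of this result known to us. It bounds the subgradients by an infinite-dimensional continuity theorem for subdifferentials. It then shows that the residual $\|y^k-x^k\|$ tends to zero along suitable subsequences, arguing separately according as the stepsizes do or do not tend to zero. The same two cases occur in \cite[Theorem 4.10]{BD} and \cite[Theorem 2]{DK2}. Finally, it passes from weak cluster points to strong convergence.

We argue in the opposite order and obtain the strong limit first. One constraint of the algorithm is redundant, so the algorithm is a shrinking projection method in the sense of Takahashi, Takeuchi and Kubota \cite{TTK}, and the standard Cauchy argument for nested convex sets applies. The main simplification is in identifying the limit. We follow the trial points of the linesearch instead of its stepsizes. The last rejected point is always exactly $1/\theta$ times as far from $x^k$ as the accepted one, where $\theta$ is the backtracking factor, so the two have the same limit. Inserting the failed test into the definition of $y^k$ then gives the equilibrium inequality directly. We never have to show that the residual tends to zero.

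Sect.~2 fixes the assumptions. Sect.~3 recalls the algorithm and proves its convergence. Sect.~4 gives an example concerning the subgradients, and Sect.~5 concludes.

\section{Preliminaries}

We use only the following textbook facts (see \cite{BC}). The projection $p=P_K(x)$ onto a nonempty closed convex set $K$ satisfies $\langle u-p,x-p\rangle\le0$ for all $u\in K$. Bounded closed convex sets are weakly sequentially compact. If $h$ is convex and continuous on $C$ and $\beta>0$, then $h+\frac\beta2\|\cdot-x\|^2$ has a unique minimizer on $C$. A continuous convex function on an open convex set has a subgradient at every point.

The assumptions of \cite{DHF} are:
\begin{itemize}
\item[(A1)] for each $x\in C$, the function $f(x,\cdot)$ is convex on $C$;
\item[(A2)] $f(x^k,y^k)\to f(x,y)$ whenever $(x^k,y^k)\rightharpoonup(x,y)$ in $C\times C$;
\item[(A3)] $S_M\neq\emptyset$.
\end{itemize}
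The algorithm also uses subgradients. If $f$ is given on $C\times D$, with $D\supset C$ convex, put
\[
\partial_2f(z,z)=\{g\in\HH:\ \langle g,u-z\rangle\le f(z,u)\ \ \forall u\in D\},\qquad z\in C.
\]
One point needs to be made explicit. In \cite{DHF}, $f$ is introduced on $C\times C$, but its subdifferential is defined with $D=\HH$. A bounded subsequence of subgradients is then obtained from a quoted lemma whose usual statement assumes (A2) on an open convex set containing $C$ (see \cite[Proposition 4.3]{VSN}, restated in \cite[Lemma 3]{DK2}). One may read \cite{DHF} as adopting either that setting or that consequence, and we cover both. Thus \emph{either one} of the following is understood to hold:
\begin{itemize}
\item[(a)] $D$ is open (for instance $D=\HH$), and (A1), (A2) hold with the second variable ranging over $D$; the subgradients are chosen arbitrarily;
\item[(b)] $D$ is arbitrary (for instance $D=C$), the subgradients requested by the algorithm exist, and in an infinite run they have a bounded subsequence.
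\end{itemize}
Sect.~4 shows that the convergence theorem is false if both are dropped.

By weak sequential compactness, (A2) implies that
\begin{equation}\label{bdd}
f\ \text{is bounded on}\ K\times L\ \text{for all bounded closed convex}\ K,L\subset C.
\end{equation}
Indeed, a sequence along which $|f|\to\infty$ could have no weakly convergent subsequence. Under (a), the same argument allows $L\subset D$.

We also need the easy half of the auxiliary problem principle \cite{M}.

\begin{lemma}\label{aux}
Assume (A1). If $x\in C$, $\beta>0$ and $f(x,y)+\frac\beta2\|y-x\|^2\ge0$ for all $y\in C$, then $x\in S_E$.
\end{lemma}

\begin{proof}
Replace $y$ by $x+t(y-x)$ with $0<t\le1$. Convexity gives $tf(x,y)+\frac\beta2t^2\|y-x\|^2\ge0$. Divide by $t$ and let $t\to0$.
\end{proof}

\section{Convergence of the Algorithm for Nonmonotone $EP(f,C)$}

The method of \cite{DHF} is the following.

\medskip
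\noindent{\bf Algorithm 1}

\noindent{\bf Step 0}\quad Fix $x^0\in C$, $\theta,\delta\in(0,1)$ and $\{\beta_k\}\subset[\breve\beta,\hat\beta]\subset(0,\infty)$. Put $k=0$.

\noindent{\bf Step 1}\quad Let $y^k$ minimize $f(x^k,\cdot)+\frac{\beta_k}2\|\cdot-x^k\|^2$ over $C$, and put $r_k=\|y^k-x^k\|$. Stop if $r_k=0$.

\noindent{\bf Step 2}\quad With $z^{k,m}=x^k+\theta^m(y^k-x^k)$, let $m_k$ be the least integer $m\ge1$ such that
\begin{equation}\label{test}
f(z^{k,m},y^k)\le-\frac{\delta\beta_k}2r_k^2.
\end{equation}
Put $\theta_k=\theta^{m_k}$ and $z^k=z^{k,m_k}$. Stop if $0\in\partial_2f(z^k,z^k)$.

\noindent{\bf Step 3}\quad Choose $g^k\in\partial_2f(z^k,z^k)$ and put
\[
H_k=\{u\in\HH:\langle g^k,u-z^k\rangle\le0\},\qquad
W(x^k)=\{u\in\HH:\langle u-x^k,x^0-x^k\rangle\le0\}.
\]

\noindent{\bf Step 4}\quad Let $x^{k+1}$ be the projection of $x^0$ onto $C\cap H_0\cap\dots\cap H_k\cap W(x^k)$. Stop if $x^{k+1}=x^k$; otherwise increase $k$ by one and return to Step 1.

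\medskip
Put $C_0=C$ and $C_{k+1}=C_k\cap H_k$. The definition of $y^k$ says that
\begin{equation}\label{min}
f(x^k,y)+\frac{\beta_k}2\|y-x^k\|^2\ \ge\ f(x^k,y^k)+\frac{\beta_k}2r_k^2,\qquad\forall y\in C,
\end{equation}
and the choice $y=x^k$ gives
\begin{equation}\label{neg}
f(x^k,y^k)\le-\frac{\beta_k}2r_k^2.
\end{equation}
We first check that the algorithm is valid.

\begin{proposition}\label{valid}
Assume (A1)--(A3), read as in (a) or (b). Then Algorithm 1 is well defined, and as long as it runs,
\begin{gather}
x^k=P_{C_k}(x^0),\qquad S_M\subset C_k\subset W(x^k),\label{nest}\\
\langle g^k,x^k-z^k\rangle\ \ge\ \frac{\delta\breve\beta}2\|x^k-z^k\|^2>0.\label{cut}
\end{gather}
A stop in Step 1 gives $x^k\in S_E$, a stop in Step 2 gives $z^k\in S_E$, and no stop occurs in Step 4.
\end{proposition}

\begin{proof}
For $k=0$, \eqref{nest} is clear. Suppose that it holds for $k$. If $r_k=0$, then $x^k\in S_E$ by \eqref{min} and Lemma~\ref{aux}. Otherwise \eqref{test} holds for large $m$, by \eqref{neg}, because $\delta<1$ and $f(z^{k,m},y^k)\to f(x^k,y^k)$ as $m\to\infty$. If $0\in\partial_2f(z^k,z^k)$, then $z^k\in S_E$ by definition.

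If there has been no stop, the subgradient inequality and \eqref{test} give
\[
\langle g^k,x^k-z^k\rangle=\frac{\theta_k}{1-\theta_k}\langle g^k,z^k-y^k\rangle
\ge-\frac{\theta_k}{1-\theta_k}f(z^k,y^k)\ge\frac{\delta\breve\beta}2\,\theta_k^2r_k^2,
\]
which is \eqref{cut}. Each $p\in S_M$ satisfies $\langle g^k,p-z^k\rangle\le f(z^k,p)\le0$, so $\emptyset\ne S_M\subset C_{k+1}$. Since $C_k\subset W(x^k)$, the set in Step 4 is just $C_{k+1}$. Hence $x^{k+1}=P_{C_{k+1}}(x^0)$, and the projection inequality gives $C_{k+1}\subset W(x^{k+1})$. Finally, $x^{k+1}\ne x^k$, because $x^k\notin H_k$ by \eqref{cut}.
\end{proof}

We now prove the main theorem of \cite{DHF}.

\begin{theorem}\label{main}
Assume (A1)--(A3), read as in (a) or (b). If Algorithm 1 does not stop, then $\{x^k\}$ converges strongly to $x^*=P_{\bigcap_kW(x^k)}(x^0)$, and $x^*$ solves $EP(f,C)$.
\end{theorem}

\begin{proof}
(i) \emph{The iterates converge.} Expanding the square shows that
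\begin{equation}\label{pyth}
\|u-x^k\|^2\le\|u-x^0\|^2-\|x^k-x^0\|^2,\qquad\forall u\in W(x^k).
\end{equation}
By \eqref{nest} we may take $u\in S_M$, so $\|x^k-x^0\|$ is bounded. We may also take $u=x^j$ with $j\ge k$. This shows that $\|x^k-x^0\|$ is nondecreasing, hence convergent, and then that $\{x^k\}$ is Cauchy. Its limit $x^*$ lies in every $C_k$, hence in every $H_k$ and every $W(x^k)$. For $u\in\bigcap_kW(x^k)$, \eqref{pyth} gives $\|x^*-x^0\|\le\|u-x^0\|$. Thus $x^*$ is the stated projection.

\smallskip
(ii) \emph{The accepted points approach $x^*$.} First, $\{r_k\}$ is bounded. Indeed, if $r_k\ge1$, then $v^k=x^k+(y^k-x^k)/r_k$ lies in $C$ at distance $1$ from $x^k$. By convexity and \eqref{neg},
\[
f(x^k,v^k)\le f(x^k,y^k)/r_k\le-\breve\beta r_k/2,
\]
and the left side is bounded by \eqref{bdd}. So $\{y^k\}$ and $\{z^k\}$ are bounded.

Under (a), take a closed ball $B\subset D$ with centre $x^*$ and radius $\varepsilon>0$. Write $x^k=(1-t_k)x^*+t_ku^k$ with $u^k\in B$ and $t_k=\|x^k-x^*\|/\varepsilon\to0$. Since $x^*\in H_k$, for large $k$ we have
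\[
\langle g^k,x^k-z^k\rangle\le t_k\langle g^k,u^k-z^k\rangle\le t_kf(z^k,u^k),
\]
which tends to $0$ by \eqref{bdd} with $L=B$. Under (b), $x^*\in H_k$ gives $\langle g^k,x^k-z^k\rangle\le\|g^k\|\,\|x^k-x^*\|$, which tends to $0$ along a subsequence. With either reading, \eqref{cut} shows that $z^k\to x^*$ along a subsequence. Refine it so that also $y^k\rightharpoonup\bar y\in C$. All limits below are taken along this subsequence.

\smallskip
(iii) \emph{The limit is a solution.} The test \eqref{test} fails for $m=0$, because $f(z^{k,0},y^k)=f(y^k,y^k)=0$. Hence it always fails for $m=m_k-1$. The point $w^k=z^{k,m_k-1}\in C$ therefore satisfies
\[
-f(w^k,y^k)<\frac{\beta_k}2r_k^2,\qquad w^k=x^k+\theta^{-1}(z^k-x^k)\to x^*.
\]
Inserting this inequality into \eqref{min} gives
\begin{equation}\label{key}
f(x^k,y)+\frac{\hat\beta}2\|y-x^k\|^2\ \ge\ f(x^k,y^k)-f(w^k,y^k),\qquad\forall y\in C.
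\end{equation}
By (A2), the right side tends to $f(x^*,\bar y)-f(x^*,\bar y)=0$. Thus $f(x^*,y)+\frac{\hat\beta}2\|y-x^*\|^2\ge0$ for all $y\in C$, and $x^*\in S_E$ by Lemma~\ref{aux}.
\end{proof}

\begin{remark}
The computation behind \eqref{cut} is the usual one for this linesearch and appears in \cite{DHF}. Looking at the last rejected point is also a classical device. In \cite{BD,DK2,DHF} it is used only when the stepsizes tend to zero, in order to prove that the residual vanishes. Inequality \eqref{key} holds at every iteration and replaces both cases of that argument. Since $x^*\in S_E\cap\bigcap_kH_k$, the statement on weak cluster points in \cite[Theorem 1]{DHF} follows as well.
\end{remark}

Now let $f(x,y)=\langle F(x),y-x\rangle$ with $F:C\to\HH$ and $D=\HH$. Then $y^k=P_C(x^k-F(x^k)/\beta_k)$ and $g^k=F(z^k)$. This specialization is Algorithm 2 of \cite{DHF}, with the linesearch constant printed there as $\delta/(2\beta_k)$ read as $\delta\beta_k/2$, in agreement with \eqref{test}. In \cite[Theorem 3]{DHF}, $F$ is assumed to map weakly convergent sequences to strongly convergent ones. Because the strong limit is found first, ordinary continuity is enough.

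\begin{theorem}\label{vi}
Let $F:C\to\HH$ be norm continuous, let $f(x,y)=\langle F(x),y-x\rangle$ on $C\times\HH$, and suppose that $S_M\ne\emptyset$. Then Algorithm 1 either stops at a solution of $VI(F,C)$, or $\{x^k\}$ converges strongly to $P_{\bigcap_kW(x^k)}(x^0)$, which is a solution.
\end{theorem}

\begin{proof}
Proposition~\ref{valid} and part (i) above use only norm continuity of $f$, so in an infinite run $x^k\to x^*$, the stated projection. Pass to a subsequence along which $\beta_k$ and $\theta_k$ converge. Along it, $y^k=P_C(x^k-F(x^k)/\beta_k)$, $z^k$ and $g^k=F(z^k)$ converge in norm. Hence $\|g^k\|\,\|x^k-x^*\|\to0$, and as before $z^k\to x^*$ and $w^k\to x^*$. All points in \eqref{key} now converge in norm, so we may pass to the limit and apply Lemma~\ref{aux}.
\end{proof}

\section{An example}

Conditions (A1)--(A3), imposed on $C\times C$ alone, say nothing about the components of $g^k$ normal to $C$. We show that convergence to a solution can then fail, so some reading such as (a) or (b) is needed in any proof.

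\begin{example}
Let $\HH=D=\mathbb R\times\ell^2$. Let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$, let $K$ be its cone of nonnegative sequences, and put $C=[0,2]\times K$. Set $\lambda(v)=4^{n+1}$ if $v\in\ell^2$ has exactly $n<\infty$ nonzero coordinates, and $\lambda(v)=0$ otherwise. With $d(\cdot,K)$ the distance to $K$, define
\[
f\big((s,v),(t,w)\big)=s-t+\lambda(v)\big(d(w,K)-d(v,K)\big).
\]
This bifunction is convex and continuous in its second argument on all of $\HH$, and it equals $s-t$ on $C\times C$. So (A1)--(A3) hold, with $S_E=S_M=\{2\}\times K$.

Take $x^0=0$, $\beta_k=1$ and $\theta=\delta=\frac12$. We construct an infinite run in which $x^k=(s_k,v^k)$, with $0\le s_k<\frac12$ and with $v^k_j\ne0$ exactly for $j<k$. This holds for $k=0$; suppose that it holds up to $k$. Then $y^k=(s_k+1,v^k)$, $m_k=1$ and $z^k=(s_k+\frac12,v^k)$. Every element of $\partial_2f(z^k,z^k)$ has first component $-1$, so there is no stop. Since $d(w,K)\ge-w_k$ and $v^k_k=0$, we may choose $g^k=(-1,-4^{k+1}e_k)$. With these choices,
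\[
C_{k+1}=\{(s,v)\in C:\ s+4^{j+1}v_j\ge s_j+\tfrac12\ \text{ for } 0\le j\le k\}.
\]
This set contains the point $\big(0,(4^{-j-1})_{j\ge0}\big)$, whose norm is $1/\sqrt{15}$. Its point of least norm $x^{k+1}$ therefore has $s_{k+1}<\frac12$. The constraints then force $v^{k+1}_j>0$ for $j\le k$, and minimality forces $v^{k+1}_j=0$ for $j>k$. This completes the induction. Every iterate is at distance more than $\frac32$ from $S_E$.
\end{example}

\section{Conclusion}

The convergence theorem of \cite{DHF} rests on three inequalities. By \eqref{pyth} the iterates converge, by \eqref{cut} the accepted trial points approach the same limit, and by \eqref{key} this limit is an equilibrium. The same three inequalities settle the variational inequality case for every norm continuous operator whose Minty problem has a solution.

\end{document}
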